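# A sharp growth threshold for propagation of chaos in the mean-field Langevin dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suzuki, Nitanda and Wu proved that noisy gradient flow on a two-layer network of width $N$ has error $\mathcal O(1/N)$ relative to its mean-field limit, uniformly in time, when the neurons are bounded and the regularizer is super-quadratic. We determine how far boundedness can be relaxed. Take a finite training set, a smooth convex loss, a bounded initial density with compact support around the origin, the regularizer $|x|^p$, and neurons that grow like $|x|^k$. If $2\le k<p$, the uniform $\mathcal O(1/N)$ bound remains true. If the neurons are smooth and homogeneous of degree $k>2$, with $2\le p\le k$, the mean-field equation has *no solution* whenever the initial residual lies outside an explicit convex set. The particles still converge on bounded time intervals, but to the Langevin dynamics of a different objective, the lower semicontinuous envelope of the original one. For such initial residuals, the output changes macroscopically at a time of order $(\log N)^{-(k-2)/k}$. The same quantity bounds from below the uniform weak error against any $N$-independent limit.

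## 1 INTRODUCTION

**Wide networks as particle systems.** Under noisy gradient flow, the neurons of the network $f(z)=\frac1N\sum_{i=1}^N h_z(x_i)$ form an interacting particle system. Its formal limit is the mean-field Langevin dynamics (Mei et al., 2018; Hu et al., 2019), which converges exponentially fast under a logarithmic Sobolev inequality, or LSI (Nitanda et al., 2022; Chizat, 2022). Suzuki, Nitanda and Wu (2023) showed that the finite network follows this limit for all time, with weak and mean-square errors $\mathcal O(1/N)$. They assume bounded neurons and a regularizer that grows faster than $|x|^2$.

**Unbounded neurons.** Later work replaced the super-quadratic regularizer by weight decay, while keeping boundedness or Lipschitz conditions on the interaction (Chen et al., 2022; Nitanda, 2024). These conditions exclude the quadratic neuron $a(w\cdot z)^2$ and the bilinear gated unit $a(v\cdot z)(w\cdot z)$, both of degree three in their parameters. For such models, the growth of the regularizer turns out to decide which equation describes the wide network.

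### 1.1 OUR CONTRIBUTIONS

**Theorem** (informal). *Consider finitely many data points, a smooth convex loss, a bounded initial density with compact support around the origin, and the regularizer $|x|^p$, $p\ge2$.*

1. *If the neurons have growth degree $2\le k<p$, the error is $\mathcal O(1/N)$ uniformly in time.*
2. *If they are smooth and $k$-homogeneous with $k>2$ and $k\ge p$, the particles converge on bounded time intervals to a dynamics whose residual is constrained to an explicit convex set $K$.*
3. *If in the second case the initial residual is outside $K$, the usual mean-field equation has no solution. No $N$-independent limit then has uniform weak error $o((\log N)^{-(k-2)/k})$.*

Three features deserve comment.

- The first statement holds at every positive noise level and regularization strength. The third shows that its growth condition cannot be improved.
- The second statement needs no genericity of the data and no assumed convergence of the residual. To our knowledge, this limit has not been identified before.
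- The effect is drastic. With neurons $a(w\cdot z)^2$, weight decay and linearly independent $z_jz_j^\top$, the time-averaged training loss tends to its infimum on every time interval. Meanwhile, the empirical law of the neurons converges to a flow that does not depend on the data.

Earlier work and the origin of our tools are discussed in Appendix A.

## 2 PRELIMINARIES

Write $\mu(\phi)=\int\phi\,d\mu$. For training inputs $z_1,\dots,z_n$, let $h_j=h_{z_j}$ and $h=(h_1,\dots,h_n):\mathbb R^d\to\mathbb R^n$. The vector of network outputs is $\mu(h)$. With $L(y)=\frac1n\sum_j\ell_j(y_j)$ and $r(x)=|x|^p$, define

$$F(\mu)=L(\mu(h))+\lambda_1\mu(r),\qquad \mathcal L(\mu)=F(\mu)+\lambda\int\mu\log\mu,$$

where $\lambda,\lambda_1>0$. We call $\nabla L(\mu(h))$ the *residual*. A residual $Q\in\mathbb R^n$ generates the potential

$$V_Q=Q\cdot h+\lambda_1r .$$

The unit sphere of $\mathbb R^d$ is $S$, the convex conjugate of $L$ is $L^*$, and $w_m(x)=(1+|x|^2)^{m/2}$. Constants $c,C>0$ may depend on the problem but never on $N$.

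## 3 PARTICLE AND MEAN-FIELD DYNAMICS

**The finite network.** The particles start independently from $\mu_0$ and follow

$$dX^i_t=-\nabla V_{R^N_t}(X^i_t)\,dt+\sqrt{2\lambda}\,dW^i_t, \tag{1}$$

where $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$, $y^N_t=\mu^N_t(h)$ and $R^N_t=\nabla L(y^N_t)$. This system does not explode (Lemma 3).

**The formal limit.** The mean-field Langevin dynamics is

$$dX_t=-\nabla V_{R_t}(X_t)\,dt+\sqrt{2\lambda}\,dW_t,\qquad R_t=\nabla L(\mu_t(h)),\quad \mu_t=\mathrm{Law}(X_t). \tag{2}$$

A *solution* of such an equation on $[0,T]$ is a non-exploding process with initial law $\mu_0$ and $\sup_{t\le T}\mathbb E|X_t|^k<\infty$. Here $k$ is the growth degree of $h$, so this condition keeps the output bounded.

## 4 MAIN ASSUMPTIONS AND THE RELAXED OBJECTIVE

**Assumption 1.** *We have $p,k\ge2$, and the following hold.*

1. ***Loss.*** *Each $\ell_j$ is nonnegative, convex and $C^3$, with bounded $\ell_j''$ and $\ell_j'''$.*
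2. ***Growth.*** *The map $h$ is $C^2$, and $|\nabla^ih|\le Cw_{k-i}$ for $i=0,1,2$.*
3. ***Initialization.*** *The law $\mu_0$ has a bounded density. Its support is bounded and contains a neighborhood of the origin.*

The squared and logistic losses are allowed. We write $\beta>0$ for a Lipschitz constant of $\nabla L$. At and above the threshold we add a second assumption.

**Assumption 2.** *We have $k>2$ and $k\ge p$. The map $h$ is positively $k$-homogeneous, and is either $C^\infty$ away from the origin or semialgebraic.*

The last condition is used only through Sard's theorem: the regular values of $Q\cdot h$ on $S$ are dense.

**Admissible residuals.** Under Assumption 2, put $\lambda_\infty=\lambda_1$ if $p=k$ and $\lambda_\infty=0$ if $p<k$. Define

$$K=\{Q:\inf V_Q>-\infty\}=\{Q:\ Q\cdot h+\lambda_\infty\ge0\text{ on }S\}.$$

This set is closed and convex and contains $0$. For $Q\in K$, both $V_Q$ and $x\cdot\nabla V_Q$ are nonnegative. Let

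$$\tilde L(y)=\max_{Q\in K}\{Q\cdot y-L^*(Q)\},\qquad \tilde F(\mu)=\tilde L(\mu(h))+\lambda_1\mu(r).$$

Since $L^*$ is $\beta^{-1}$-strongly convex and finite at $0$, the maximizer $\mathcal Q(y)=\nabla\tilde L(y)$ is unique and $\beta$-Lipschitz. It equals $\nabla L(y)$ whenever $\nabla L(y)\in K$.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\tilde L(y)=\inf_\nu\{L(y+\nu(h))+\lambda_\infty\nu(S)\},$$

*where $\nu$ ranges over finite nonnegative measures on $S$. On probability measures with a finite $k$-th moment, $\tilde F$ is the weakly lower semicontinuous envelope of $F$.*

*Proof.* The right side is finite and convex. Its conjugate equals $L^*$ on $K$ and $+\infty$ elsewhere, which proves the formula. Next, $\tilde F(\mu)=\sup_{Q\in K}\{\mu(V_Q)-L^*(Q)\}$ is lower semicontinuous and at most $F$. Conversely, dilate $\nu$ to radius $M$, multiply it by $M^{-k}$, add it to $\mu$, and normalize. As $M\to\infty$, these measures converge to $\mu$, and $F$ converges to $L(\mu(h)+\nu(h))+\lambda_\infty\nu(S)+\lambda_1\mu(r)$. $\square$

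Thus $\nu$ describes a *condensate*, a vanishing fraction of very large neurons. The *relaxed dynamics* is the mean-field Langevin dynamics of $\tilde F$:

$$d\bar X_t=-\nabla V_{\bar R_t}(\bar X_t)\,dt+\sqrt{2\lambda}\,dW_t,\qquad \bar R_t=\mathcal Q(\bar\mu_t(h)),\quad\bar\mu_t=\mathrm{Law}(\bar X_t). \tag{3}$$

It has a unique global solution (Lemma 2).

## 5 GUARANTEES AND LOWER BOUNDS FOR FINITE-WIDTH NETWORKS

### 5.1 BELOW THE THRESHOLD

**Theorem 1** (Uniform propagation of chaos). *Let Assumption 1 hold with $k<p$. Then (2) has a unique global solution. For each $m\ge2$ there is $C$ such that, for all $N$ and all continuous $\phi$ with $|\phi|\le w_m$,*

$$\sup_{t\ge0}\Big(\big|\mathbb E\mu^N_t(\phi)-\mu_t(\phi)\big|+\mathbb E\big[(\mu^N_t(\phi)-\mu_t(\phi))^2\big]\Big)\le\frac CN .$$

Taking $\phi$ proportional to $h_z$ controls the output at a test input. Taylor's formula gives the same rate for the expected training loss. The proof is in Appendix C.

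### 5.2 AT AND ABOVE THE THRESHOLD

The residuals $R^N$ may oscillate arbitrarily fast, so compactness gives only a measurable weak limit. The key step constrains even such a rough limit.

**Lemma 1** (Admissibility). *Let Assumptions 1 and 2 hold. Let $Q:[0,T]\to\mathbb R^n$ be bounded and measurable, and let $X$ solve $dX_t=-\nabla V_{Q_t}(X_t)dt+\sqrt{2\lambda}\,dW_t$ without explosion. Suppose that either $\sup_t\mathbb E|X_t|^k<\infty$, or $\mathbb E|X_t-X_s|^2\le C|t-s|$ for all $s,t$. Then $Q_t\in K$ for almost every $t$.*

Euler's identity and convexity then identify the limit.

**Theorem 2** (Relaxed limit). *Let Assumptions 1 and 2 hold, and fix $T>0$. As $N\to\infty$,*

$$\mathbb E\Big[\sup_{t\le T}W_1(\mu^N_t,\bar\mu_t)+\int_0^T\big(|R^N_t-\bar R_t|^2+|F(\mu^N_t)-\tilde F(\bar\mu_t)|\big)dt\Big]\to0 .$$

*Equation (2) has a solution on $[0,T]$ if and only if $\nabla L(\bar\mu_t(h))\in K$ for all $t\le T$. In particular, it has none if $R_0=\nabla L(\mu_0(h))\notin K$.*

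### 5.3 THE LOGARITHMIC LOWER BOUND

Put

$$t_N=(\log N)^{-(k-2)/k},\qquad \tau_\varepsilon=\inf\{t:|y^N_t-\mu_0(h)|\ge\varepsilon\}.$$

The scale $t_N$ has a simple origin. The drift can drive a neuron of size $\rho$ to infinity in time of order $\rho^{2-k}$. Noise produces such a neuron in that time with probability about $e^{-c\rho^k}$, so the relevant size is $\rho\asymp(\log N)^{1/k}$.

**Theorem 3** (Instantaneous condensation). *Let Assumptions 1 and 2 hold, and suppose that $R_0\notin K$.*

*(i) There are $c,C,\varepsilon_0>0$ such that $\mathbb P(ct_N<\tau_\varepsilon\le Ct_N)\to1$ for each $\varepsilon\in(0,\varepsilon_0]$.*

*(ii) There is $\phi\in C_c^\infty$ such that every function $f:[0,1]\to\mathbb R$ satisfies*

$$\liminf_{N\to\infty}\ t_N^{-1}\sup_{t\le1}|\mathbb E\mu^N_t(\phi)-f(t)|>0 .$$

*(iii) Every function $f:[0,1]\to\mathbb R^n$ satisfies $\liminf_N\sup_{t\le1}\mathbb E|y^N_t-f(t)|^2>0$.*

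### 5.4 CONSEQUENCES

**Corollary 1** (Sharp threshold). *Let $p,k\ge2$ with $(p,k)\ne(2,2)$. The conclusion of Theorem 1 holds for every problem satisfying Assumption 1 if and only if $k<p$.*

*Proof.* If $k\ge p$, take $n=1$, $h=|x|^k$ and the squared loss with a large label. Then $R_0\notin K=[-\lambda_\infty,\infty)$, and Theorems 2 and 3 apply. $\square$

**Corollary 2** (Fitting by a vanishing fraction of neurons). *Let Assumptions 1 and 2 hold with $p<k$ and $K\cap\overline{\nabla L(\mathbb R^n)}=\{0\}$. Then (3) is the data-free diffusion $d\bar X=-\lambda_1\nabla r(\bar X)dt+\sqrt{2\lambda}\,dW$. Moreover, for every $T$,*

$$\mathbb E\int_0^T\big(L(y^N_t)-\inf L\big)dt\to0,\qquad \sup_{t\ge0}\mathbb E\,W_1(\mu^N_t,\bar\mu_t)\to0 .$$

Appendix D proves Lemma 1, Theorems 2 and 3, and Corollary 2.

## 6 EXAMPLES

**One network, two regularizers.** Let $h_j(a,w)=a(w\cdot z_j)^2$, with the matrices $z_jz_j^\top$ linearly independent. For $r=|x|^4$, Theorem 1 applies. For $r=|x|^2$ we have $K=\{0\}$, because $Q\cdot h$ is odd in $a$. Corollary 2 then applies, and (2) has no solution when $R_0\ne0$.

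**A good equilibrium does not suffice.** Let $d=n=1$, $h=r=x^4$ and $L(y)=(y-b)^2/2$. Then $\mathcal Q(y)=\max\{y-b,-\lambda_1\}$, so the limit is trained with a one-sided Huber loss. The stationarity equation $Q=\lambda/(4(Q+\lambda_1))-b$ has a root $Q>-\lambda_1$. Hence $\mathcal L$ has a minimizer proportional to $e^{-cx^4}$, which satisfies an LSI. Nevertheless, (2) has no solution when $b>\lambda_1+\mu_0(x^4)$.

**The logarithmic error can persist.** Take $h_j=(x\cdot z_j)^3$, $p=2$, and the logistic loss with labels $\varsigma_j\in\{\pm1\}$. Assume that a unit vector $v$ satisfies $\varsigma_jv\cdot z_j>0$ for all $j$. Residuals have the form $(-\varsigma_jq_j)_j$ with $q_j>0$. Evaluating $Q\cdot h$ at $v$ shows that Corollary 2 and Theorem 3 apply. Itô's formula gives

$$\mathbb E\mu^N_t(v\cdot x)-\bar\mu_t(v\cdot x)=3\int_0^te^{-2\lambda_1(t-s)}\sum_j\varsigma_j(v\cdot z_j)\,\mathbb E\big[q^N_{j,s}\,\mu^N_s((x\cdot z_j)^2)\big]ds .$$

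The sum is nonnegative, and it is bounded away from zero on $[0,ct_N]$ by (13) below. The weak error is therefore at least $ce^{-2\lambda_1t}(\log N)^{-1/3}$ at every fixed $t>0$, for large $N$.

## 7 CONCLUSION

For super-quadratic power regularizers, the uniform $\mathcal O(1/N)$ guarantee extends to neurons of every smaller growth degree and to no further degree. At and above the threshold, homogeneous networks follow the Langevin dynamics of the relaxed objective.

**Limitations and future directions.** We do not treat $k=p=2$, which includes ReLU networks with weight decay. The constants in Theorem 1 are not explicit. Theorem 2 gives no rate, and we prove uniformity in time only in the setting of Corollary 2. Theorem 3 determines the order of the onset time, but we have no matching upper bound on the weak error.

# Appendix

## A ADDITIONAL RELATED WORKS

### A.1 MEAN-FIELD NEURAL NETWORKS

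Chen et al. (2022) obtain uniform propagation of chaos for convex energies, and Nitanda (2024) removes the LSI constant from the objective gap. Arnese and Lacker (2026) obtain sharp marginal rates, uniformly in time under displacement convexity and weak interaction. These results impose boundedness or Lipschitz conditions on the interaction. Miannay (2026) studies McKean–Vlasov equations with polynomially growing potentials.

The closest negative result is that of Wang, Mousavi-Hosseini and Chizat (2024). For trainable outer weights, they show that the standard smoothness and LSI hypotheses cannot both hold unless the regularization is large. We show that the conclusion itself can fail, and identify what replaces it. Glasgow, Wu and Bruna (2025, Section 5.3) observe that homogeneity can amplify rare neurons and obstruct polynomial-width approximation in high dimension. Wang and Yang (arXiv:2612.44103) prove logarithmic lower bounds for noiseless training with bounded neurons, on time scales that diverge with $N$.

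### A.2 PARTICLE SYSTEMS AND TECHNIQUES

Onset times that vanish logarithmically are familiar from instantaneous gelation and explosive condensation (Ben-Naim and Krapivsky, 2003; Waclaw and Evans, 2012).

Escape cones bounded by regular level sets come from Chizat and Bach (2018). Homogeneity is used to control second moments by Wojtowytsch (2020), among others. Comparison with equilibrium at cost $e^{CN}$ is standard in hydrodynamic limits, and we combine it with the decomposition of Lyons and Zheng (1988). Appendix D also uses Ważewski's shooting method and Minty's monotonicity method. Restarting the limit from the empirical measure, as in Appendix C, is used by Suzuki et al. (2023), following Delarue and Tse (2021).

## B BASIC PROPERTIES OF THE DYNAMICS

We use two standard facts. First, Cauchy–Schwarz and $\int(\sqrt\mu-\sqrt\nu)^2\le\mathrm{KL}(\mu,\nu)$ give

$$|\mu(\phi)-\nu(\phi)|^2\le2\big(\mu(\phi^2)+\nu(\phi^2)\big)\mathrm{KL}(\mu,\nu). \tag{4}$$

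Second, consider a diffusion with noise $\sqrt{2\lambda}\,dW$ and a locally bounded measurable drift. Over a fixed positive time, its transition law from any point of a given ball dominates a positive multiple of Lebesgue measure on that ball. The multiple depends on the drift only through its local bound. This *minorization* follows from the lower bound of Aronson (1968) for the process killed outside a larger ball.

**Lemma 2.** *Let $h$ satisfy Assumption 1. Let $q:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with $x\cdot\nabla V_{q(y)}(x)\ge-C$ for all $x,y$. For any initial law with all moments finite, the mean-field equation with residual $q(\mu_t(h))$ has a unique global solution. All its moments are locally bounded in time.*

*Proof.* For a bounded measurable curve $y$ on $[0,T]$, let $\mu^y$ be the law of the diffusion with residual $q(y_t)$. The drift condition bounds all its moments independently of $y$, so $\mu^y_t(h)$ is continuous in $t$. Girsanov's theorem gives

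$$\mathrm{KL}(\mu^y_t,\mu^{y'}_t)\le C\int_0^t|y_s-y'_s|^2\,\mu^y_s(|\nabla h|^2)\,ds.$$

By (4), $|\mu^y_t(h)-\mu^{y'}_t(h)|^2\le C_T\int_0^t|y_s-y_s'|^2ds$. Picard iteration concludes. $\square$

**Lemma 3.** *Under Assumption 1, system (1) does not explode. Uniformly in $0\le s<t$,*

$$\mathbb E\exp\frac{NF(\mu^N_t)}{2\lambda}\le e^{CN},\qquad \mathbb E\exp\frac{\sum_i|X^i_t-X^i_s|^2}{8\lambda(t-s)}\le e^{CN}. \tag{5}$$

*Let $\omega_\delta$ be the modulus of continuity on an interval of fixed length. Then $\mathbb E\,\omega_\delta(X^1)^2\to0$ as $\delta\to0$, uniformly in $N$ and in the position of the interval.*

*Proof.* System (1) is the gradient diffusion associated with $\pi=e^{-NF/\lambda}d\mathbf x$. Since $L\ge0$, the mass of $\pi$ is at most $e^{CN}$. A gradient diffusion with a finite Gibbs measure is conservative and reversible.

The assumptions on $\mu_0$ give $\mu_0^{\otimes N}\le e^{CN}\pi$, and invariance preserves this inequality in time. Integrating $e^{NF/(2\lambda)}$ against $\pi$ proves the first bound. Also, the path law on any interval is at most $e^{CN}$ times the stationary path law.

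In stationarity, the reversed process solves the same equation. Subtracting the two equations cancels the drift:

$$\mathbf X_t-\mathbf X_s=\tfrac12\sqrt{2\lambda}\,(\Delta\mathbf W-\Delta\hat{\mathbf W}),$$

where both terms are Brownian increments over time $t-s$. By Cauchy–Schwarz, the stationary value of the second expectation in (5) is at most $2^{Nd/2}$.

Finally, given $a>0$, choose $\delta$ with $\mathbb Ee^{2\lambda a\,\omega_\delta(W^1)^2}\le2$. The same argument gives $\mathbb Ee^{a\sum_i\omega_\delta(X^i)^2}\le(2e^C)^N$. Jensen's inequality yields $\mathbb E\,\omega_\delta(X^1)^2\le(C+\log2)/a$. $\square$

In particular, there is $A_0$ such that

$$\mathbb P\big(F(\mu^N_t)\ge A_0+v\big)\le e^{-Nv/(2\lambda)}\qquad(t,v\ge0). \tag{6}$$

This also controls the residual, since $|\nabla L|^2\le2\beta L$.

## C PROOF OF THEOREM 1

Here $2\le k<p$. We write $Z_t=O_*(\epsilon)$ if $\sup_t\|Z_t\|_{L^q}\le C_q\epsilon$ for every finite $q$.

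### C.1 TRUNCATION AND LINEAR ESTIMATES

Multiply each $\ell_j''$ by a smooth cutoff and integrate twice. This gives a convex $L^\circ$ with bounded gradient that agrees with $L$ on a large box. Lemma 2 applies to $\nabla L^\circ$. We call the resulting dynamics the *truncated flow*, and write $\mathcal L^\circ$ for its free energy.

The generator $\mathcal A_Q=\lambda\Delta-\nabla V_Q\cdot\nabla$ satisfies, by Young's inequality,

$$\mathcal A_Qw_m\le-cw_{m+p-2}+C(1+|Q|)^{m'} \tag{7}$$

for some $m'$. For bounded $Q$, the potential $V_Q$ is strongly convex outside a fixed ball, and $\nabla^2V_Q\succeq-CI$.

Let $P_{s,t}$ be the linear propagator with the drift of any truncated flow. By (7) and Jensen's inequality, $P_{s,t}w_m\le Cw_m$. Since $p>2$, we also have $P_{s,t}w_m\le C$ for $t-s\ge1$. Minorization and Doeblin's argument then give $\operatorname{osc}P_{s,t}\phi\le Ce^{-c(t-s)}$ for $t-s\ge1$ and $|\phi|\le w_m$.

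The Jacobian of the stochastic flow is bounded by $e^{C(t-s)}$. For $t-s\le2$, differentiation and the Bismut formula therefore give

$$|\nabla P_{s,t}\phi|\le CP_{s,t}|\nabla\phi|,\qquad|\nabla P_{s,t}\phi|^2\le C(t-s)^{-1}P_{s,t}\phi^2.$$

For longer times, apply the second bound on $[s,s+1]$ to $P_{s+1,t}\phi$ minus a constant. With $\chi(u)=u^{-1/2}e^{-cu}$, we obtain

$$|\nabla P_{s,t}\phi|\le C\chi(t-s)w_m,\qquad|\nabla P_{s,t}h|\le Ce^{-c(t-s)}w_k. \tag{8}$$

**Ergodicity.** Let $\hat\nu\propto\exp(-V_{\nabla L^\circ(\nu(h))}/\lambda)$. These measures satisfy a uniform LSI, by the Bakry–Émery and Holley–Stroock criteria. Brouwer's theorem, applied to the residual, gives $\mu^*$ with $\widehat{\mu^*}=\mu^*$. Convexity gives the entropy sandwich of Nitanda et al. (2022) and Chizat (2022):

$$\lambda\mathrm{KL}(\nu,\mu^*)\le\mathcal L^\circ(\nu)-\mathcal L^\circ(\mu^*)\le\lambda\mathrm{KL}(\nu,\hat\nu).$$

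Every truncated flow $\nu_t$ has $\mathcal L^\circ(\nu_2)\le C$, independently of its start. Indeed, its moments are uniformly bounded on $[1,2]$, so Girsanov's theorem bounds its entropy relative to Brownian motion started from $\nu_1$. That motion has a bounded density after unit time.

The drift is square integrable, so the usual identity $\frac d{dt}\mathcal L^\circ(\nu_t)=-\lambda^2\nu_t(|\nabla\log(\nu_t/\hat\nu_t)|^2)$ holds from any time of finite entropy. With the LSI and (4), it yields

$$|\nu_t(\phi)-\mu^*(\phi)|\le Ce^{-ct}\qquad(t\ge2,\ |\phi|\le w_m), \tag{9}$$

uniformly over initial laws with all moments finite.

**Choice of the box.** Outputs are bounded on $\{\mathcal L\le\mathcal L(\mu_0)\}$. Since free energy decreases, the truncated flow from $\mu_0$ never leaves a sufficiently large box, and so it solves (2). Any solution of (2) on $[0,T]$ is a truncated flow for some box, which proves uniqueness.

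We also have $|\mu(h)|\le C(1+F(\mu))$. After enlarging the box, (6) gives $R^N_t=\nabla L^\circ(y^N_t)+O_*(1/N)$. By (7), all moments of $X^1_t$ are bounded uniformly in $N$ and $t$. Itô's formula for $e^{ct}\mu^N_t(w_m)$ and the Burkholder inequality then give

$$\mu^N_t(w_m)\le C_m+O_*(N^{-1/2}). \tag{10}$$

It now suffices to treat large $N$.

### C.2 A PRELIMINARY RATE

Let $(\nu_s)_{s\ge t_0}$ be either $\mu_s$, with $t_0=0$, or the truncated flow restarted from $\mu^N_{t_0}$. Use its propagator, and put

$$\eta_s=\mu^N_s-\nu_s,\qquad\delta_s=R^N_s-\nabla L^\circ(\nu_s(h)),\qquad\psi^\phi_{s,t}=(\nabla h_j\cdot\nabla P_{s,t}\phi)_{j\le n}.$$

Itô's formula gives

$$\eta_t(\phi)=\eta_{t_0}(P_{t_0,t}\phi)+M_t^\phi-\int_{t_0}^t\delta_s\cdot\mu^N_s(\psi^\phi_{s,t})\,ds, \tag{11}$$

where $M^\phi_t=\frac{\sqrt{2\lambda}}N\sum_i\int_{t_0}^t\nabla P_{s,t}\phi(X^i_s)\cdot dW^i_s$.

Take $\phi=h_j$. The first two terms are $O_*(N^{-1/2})$, by independence at time zero and (8). Also, $\delta_s=O_*(1)$ and $|\delta_s|\le\beta|\eta_s(h)|+O_*(1/N)$. By (10) and Grönwall's inequality,

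$$\|\eta_t(h)\|_{L^q}\le C_qN^{-1/2}e^{C_1(t-t_0)},$$

with $C_1$ independent of $q$. Use $\nu=\mu$ for $t\le T_N=(\log N)/(4C_1)$. For later $t$, restart at $t-T_N$ and apply (9) to both flows. We obtain $a>0$ such that

$$Y_t:=y^N_t-\mu_t(h)=O_*(N^{-a}).$$

From now on, $\nu=\mu$ and $t_0=0$.

### C.3 STABILITY OF THE LINEARIZED EQUATION

Define $A_s=\nabla^2L(\mu_s(h))$, $\Gamma_{ij}(t,s)=\mu_s(\nabla P_{s,t}h_i\cdot\nabla h_j)$, and $H(t,s)=\Gamma(t,s)A_s$.

**Lemma 4.** *If $\sup_t\|Z_t\|_{L^2}<\infty$ and $Z_t+\int_0^tH(t,s)Z_s\,ds=\zeta_t$, then $\sup_t\|Z_t\|_{L^2}\le C\sup_t\|\zeta_t\|_{L^2}$.*

*Proof.* By (8), $|H(t,s)|\le Ce^{-c(t-s)}$. By (9) and continuous dependence of the flow and its Jacobian on the drift, $H(s+u,s)\to H_*(u)=\Gamma_*(u)A_*$ as $s\to\infty$. Starred quantities are computed at equilibrium.

The equilibrium generator is self-adjoint in $L^2(\mu^*)$. Hence $\Gamma_*(u)=\lambda^{-1}\int_{(0,\infty)}\omega e^{-\omega u}\sigma(d\omega)$ for a positive semidefinite matrix measure $\sigma$. Its Laplace transform satisfies $\operatorname{Re}\langle v,\hat\Gamma_*(z)v\rangle\ge0$ for $\operatorname{Re}z\ge0$. Suppose that $v+\hat\Gamma_*(z)A_*v=0$. Pairing with $A_*v$ and using $A_*\succeq0$ gives $A_*v=0$, and thus $v=0$.

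The Paley–Wiener theorem states that an integrable matrix kernel $H_*$ has an integrable resolvent if $I+\hat H_*(z)$ is invertible for all $\operatorname{Re}z\ge0$ (Gripenberg et al., 1990, Chapter 2). So the lemma holds for $H_*$.

By dominated convergence, $\int_0^\infty\sup_{s\ge T}|H(s+u,s)-H_*(u)|\,du\to0$ as $T\to\infty$. Fix a large $T$. On $[0,T]$, use Grönwall's inequality. On $[T,\infty)$, move the contribution of $[0,T]$ to the right side and absorb the difference $H-H_*$. $\square$

### C.4 THE SHARP RATE

Let $E_N=N^{-1/2}+\sup_t\|Y_t\|_{L^2}$. We first show that, for continuous $|\phi|\le w_m$,

$$\sup_t\|\eta_t(\phi)\|_{L^2}\le C_mE_N. \tag{12}$$

By (8), (10) and (11), it suffices to prove $\mathbb E(M^\phi_t)^2\le C/N$. Put $u_s=P_{s,t}\phi$. We must bound $\mathbb E\int_0^t|\nabla u_s(X^1_s)|^2ds$, and (8) handles $s\le t-1$. On the remaining interval, Itô's formula for $u_s(X^1_s)^2$ gives

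$$2\lambda\,\mathbb E\!\int|\nabla u_s|^2ds\le\sup_s\mathbb E\,u_s^2+2\,\mathbb E\!\int|u_s||\delta_s||\psi^\phi_{s,t}|\,ds\le C,$$

because $\chi$ is integrable. This proves (12).

In (11), substitute $\mu^N_s=\mu_s+\eta_s$ and $\delta_s=A_sY_s+O(|Y_s|^2)+O_*(1/N)$. We get

$$Y_t+\int_0^tH(t,s)Y_s\,ds=\xi_t+\zeta_t.$$

Here $\xi_t$ is centered, $\|\xi_t\|_{L^2}\le CN^{-1/2}$, and

$$|\zeta_t|\le C\int_0^t\Big(e^{-c(t-s)}|Y_s|^2+|\delta_s|\sum_j|\eta_s(\psi^{h_j}_{s,t})|\Big)ds+O_*(1/N).$$

Both $Y_s$ and $\delta_s$ are $O_*(N^{-a})$. Their norms therefore exceed $N^{-a/2}$ with probability smaller than any power of $1/N$. Splitting on this event and using (8) and (12) gives $\|\zeta_t\|_{L^2}\le CN^{-a/2}E_N+C/N$. Lemma 4 yields $E_N\le CN^{-1/2}$ for large $N$. With (12), this is the mean-square bound.

Cauchy–Schwarz now gives $\mathbb E|\zeta_t|\le C/N$. Lemma 4 applied to $\mathbb EY_t$ shows that $|\mathbb EY_t|+|\mathbb E\delta_t|\le C/N$. Finally, (11) gives

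$$\mathbb E\eta_t(\phi)=-\int_0^t\Big(\mathbb E\delta_s\cdot\mu_s(\psi^\phi_{s,t})+\mathbb E\big[\delta_s\cdot\eta_s(\psi^\phi_{s,t})\big]\Big)ds,$$

and the integrand is at most $C\chi(t-s)/N$ in absolute value. $\square$

## D PROOFS AT AND ABOVE THE THRESHOLD

For $Q\notin K$, the leading part of $-V_Q$ is the $k$-homogeneous function

$$G(x)=-Q\cdot h(x)-\lambda_\infty|x|^k,\qquad\text{with}\quad g:=\max_SG>0.$$

We write $\nabla_S$ for the spherical gradient.

### D.1 PROOF OF LEMMA 1

Suppose that $t_*\in(0,T)$ is a Lebesgue point with $Q_{t_*}\notin K$. Form $G$ and $g$ from $Q_{t_*}$, and put $\gamma=1/(k-2)$. We show that too many trajectories nearly explode at time $t_*$.

**Step 1: a self-similar flow.** Consider $\dot z=\nabla G(z)-\gamma z$. In the coordinates $\theta=z/|z|$ and $u=|z|^{2-k}/(k(k-2)g)$,

$$\dot u=u-G(\theta)/g,\qquad\frac d{ds}G(\theta)=|z|^{k-2}|\nabla_SG(\theta)|^2 .$$

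The compact set $\Sigma=\{u=1,\ G(\theta)=g\}$ consists of equilibria. The nonnegative function $g|z|^k-G(z)$ vanishes on $\Sigma$, so there

$$\nabla^2G-\gamma I\preceq\big(gk(k-1)|z|^{k-2}-\gamma\big)I=I .$$

Choose a small $a>0$, and $b\in(0,a/10]$ such that $(1-b)g$ is a regular value of $G|_S$. Let

$$D=\{|u-1|\le a,\ G(\theta)\ge(1-b)g\},$$

and let $D'$ be its closed $\delta$-neighborhood. For small $a$ and $\delta$, orbits from $D'$ stay close to $\Sigma$ for unit time. We may thus assume that $e^\gamma\min_{D'}|z|>\max_{D'}|z|$, and that the time-one map $\Phi$ has these properties:

- (a) $\|\nabla\Phi\|<e^{1+\gamma}$ on $D'$.
- (b) $\Phi(D)\subset\{z\ne0:G(\theta)>(1-b)g\}$.
- (c) $\Phi$ sends the faces $u=1-a$ and $u=1+a$ of $D$ into $\{u<1-a\}$ and $\{u>1+a\}$, respectively.

Property (b) uses the regular value. Property (c) holds because $u(\Phi z)-1-e\,(u(z)-1)\in[0,2b]$ on $D$. All three persist under small $C^1(D')$ perturbations.

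**Step 2: rescaling the diffusion.** Put $t(s)=t_*-e^{-s}$. For a large integer $j_0$, let $B_t=\sqrt{2\lambda}(W_t-W_{t(j_0)})$. Condition on a path of $B$ with $|B|\le1$ on $[t(j_0),t_*]$. The process $Z_s=e^{-\gamma s}(X_{t(s)}-B_{t(s)})$ solves

$$\dot Z=-\gamma Z-\nabla\big[Q_{t(s)}\cdot h+\lambda_1e^{-\gamma(k-p)s}r\big]\big(Z+e^{-\gamma s}B_{t(s)}\big).$$

On compact sets, this field is within $C|Q_{t(s)}-Q_{t_*}|+o(1)$ of the field of Step 1 in $C^1$. The Lebesgue point property gives $\int_j^{j+1}|Q_{t(s)}-Q_{t_*}|\,ds\to0$. By Grönwall's inequality, the flow maps $\Phi_j$ from $s=j$ to $s=j+1$ converge to $\Phi$ in $C^1(D')$, uniformly over paths bounded by $1$. Fix $j_0$ so that (a)–(c) hold for all $\Phi_j$ with $j\ge j_0$.

**Step 3: shooting.** By (b) and (c), the image under $\Phi_j$ of a curve in $D$ joining the two faces contains a subarc in $D$ joining the two faces. Nested compact intervals therefore give, on each radial segment of $D$, a point whose iterates all lie in $D$.

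By (a), points within $\delta e^{-(1+\gamma)(J+1-j_0)}$ of it remain in $D'$ at all integer times up to $J+1$. In polar coordinates, the points of $D$ whose iterates remain in $D'$ that long thus have Lebesgue measure at least $ce^{-(1+\gamma)J}$.

The variable $Z_{j_0}$ is independent of $B$. By minorization, its law dominates a positive multiple of Lebesgue measure on $D$. Hence

$$\mathbb P\big(\sup|B|\le1,\ Z_J\in D',\ Z_{J+1}\in D'\big)\ge ce^{-(1+\gamma)J}.$$

On this event, for large $J$, both $|X_{t(J)}|$ and $|X_{t(J+1)}-X_{t(J)}|$ are at least $ce^{\gamma J}$. Since $k\gamma=1+2\gamma$,

$$\mathbb E|X_{t(J)}|^k\ge ce^{\gamma J},\qquad\frac{\mathbb E|X_{t(J+1)}-X_{t(J)}|^2}{t(J+1)-t(J)}\ge ce^{\gamma J}.$$

Letting $J\to\infty$ contradicts either hypothesis. $\square$

### D.2 PROOF OF THEOREM 2

**Step 1: compactness.** Let $\Pi^N$ be the empirical measure of the paths on $[0,T]$. Its laws are tight, by Lemma 3 and exchangeability. By (6), for a large constant $A$, the functions $R^N\mathbf 1_{|R^N|>A}$ tend to zero in $L^2(dt\otimes\mathbb P)$.

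By the theorems of Prokhorov and Skorokhod, every subsequence has a further subsequence along which, almost surely, $\Pi^N\to\Pi$ weakly and $R^N\rightharpoonup R$ in $L^2(0,T)$, with $|R|\le A$. In this proof, $R$ denotes this weak limit and $\mu_t$ denotes the marginals of $\Pi$.

For $\phi\in C_c^\infty$ and a bounded continuous function $\Psi$ of the path up to time $s$, consider

$$\int\Psi(x)\Big(\phi(x_t)-\phi(x_s)-\int_s^t(\lambda\Delta\phi-\nabla V_{R^N_v}\cdot\nabla\phi)(x_v)\,dv\Big)\Pi^N(dx).$$

This is an average of orthogonal martingale increments, with variance $O(1/N)$. It is affine in $R^N$, with coefficients that converge strongly in $L^2(0,T)$. Passing to the limit for countably many test functions shows that, almost surely, $\Pi$ is the law of the diffusion with drift $-\nabla V_{R_t}$.

By (5), Borel–Cantelli and Fatou's lemma, $\Pi(|x_t-x_s|^2)\le C|t-s|$, first for rational times and then for all times. Fix a realization. Lemma 1 gives $R_t\in K$ for almost every $t$. Hence all moments of $\mu_t$ are bounded on $[0,T]$, and $y_t=\mu_t(h)$ is continuous.

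**Step 2: identifying the residual.** By Euler's identity,

$$U_Q:=\tfrac1k\,x\cdot\nabla V_Q=Q\cdot h+\tfrac pk\lambda_1r ,$$

and $U_Q\ge0$ for $Q\in K$. Itô's formula gives

$$\tfrac12\mu^N_T(|x|^2)+k\int_0^T\mu^N_t(U_{R^N_t})\,dt=\tfrac12\mu^N_0(|x|^2)+\lambda dT+M^N.$$

Here $\mathbb E(M^N)^2=O(1/N)$, so we may assume that $M^N\to0$ almost surely. The limit $\mu$ satisfies the same identity without $M^N$. Below, all integrals are over $t\in[0,T]$. Lower semicontinuity of the second moment yields

$$\limsup\int\mu^N(U_{R^N})\le\int\mu(U_R).$$

Put $Q_t=\mathcal Q(y_t)\in K$. Fatou's lemma gives $\liminf\int\mu^N(U_Q)\ge\int\mu(U_Q)$. Subtracting,

$$\limsup\int(R^N-Q)\cdot y^N\le\int(R-Q)\cdot y .$$

Since $y^N\in\partial L^*(R^N)$, strong convexity gives

$$(R^N-Q)\cdot y^N\ge L^*(R^N)-L^*(Q)+\tfrac1{2\beta}|R^N-Q|^2 .$$

The functional $\int L^*$ is weakly lower semicontinuous. Therefore

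$$\frac1{2\beta}\limsup\int|R^N-Q|^2\le\int\big[R\cdot y-L^*(R)\big]-\int\big[Q\cdot y-L^*(Q)\big]\le0 .$$

The last inequality holds because $R_t\in K$ and $Q_t$ is the maximizer over $K$.

Thus $R^N\to Q=R$ strongly, and $\Pi$ is the law of the unique solution of (3). The whole sequence therefore converges in probability. Lemma 3 bounds $\mathbb E\sup_{t\le T}|X^1_t|^2$ and all moments of $R^N_t$. This gives the first two convergences in expectation.

**Step 3: the objective.** Since $F(\mu^N_t)\ge\mu^N_t(V_{Q_t})-L^*(Q_t)$ and $V_{Q_t}\ge0$, we have $\liminf F(\mu^N_t)\ge\tilde F(\mu_t)$ for every $t$. For the converse, write

$$F(\mu^N)=\mu^N(U_{R^N})-L^*(R^N)+(1-\tfrac pk)\lambda_1\mu^N(r).$$

Step 2 controls the upper limit of the integral of the first two terms. The third is present only if $p<k$. In that case, use

$$\mu^N(U_Q)\le\mu^N(U_{R^N})-L^*(R^N)+L^*(Q)$$

to get $\limsup\int\mu^N(U_Q)\le\int\mu(U_Q)$. Now $Q\cdot h\ge0$, so Fatou's lemma gives $\limsup\int\mu^N(r)\le\int\mu(r)$.

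In both cases, $\limsup\int F(\mu^N)\le\int\tilde F(\mu)$. Together with the pointwise lower bound and $F\ge0$, this proves convergence in $L^1(0,T)$. Estimate (6) allows us to take expectations.

**Step 4: the original equation.** The residual of any solution of (2) lies in $K$ almost everywhere, by Lemma 1. All moments are then bounded, so the residual is continuous and lies in $K$ at every time. The solution therefore solves (3). Conversely, if $\nabla L(\bar\mu_t(h))\in K$ on $[0,T]$, then $\bar\mu$ solves (2). $\square$

### D.3 PROOF OF THEOREM 3

**Part (i), lower bound.** Let $M=(\log N)^{1/k}$, $t=ct_N=cM^{2-k}$ and $\xi_i=\sqrt{2\lambda}\sup_{s\le t}|W^i_s|$. With probability tending to one, $\max_i\xi_i\le C\sqrt{t\log N}=C\sqrt c\,M$. Work on this event.

Before $\tau_1$, the drift is at most $C(1+|x|)^{k-1}$. Inside the ball of radius $M$, it moves a particle by at most $CcM$. For small $c$, no particle therefore leaves this ball before $t\wedge\tau_1$.

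In the ball, the drift is at most $CM^{k-2}(1+|x|)$. Grönwall's inequality gives $1+|X^i_s|\le C(1+\xi_i)$, and hence $|X^i_s-X^i_0|\le\xi_i+Ct(1+\xi_i)^{k-1}$. Thus

$$\sup_{s\le t\wedge\tau_1}|y^N_s-y^N_0|\le\frac CN\sum_i(1+\xi_i)^{2k-2}(\xi_i+t).$$

The right side has mean $O(\sqrt t)$, and $y^N_0\to\mu_0(h)$. Consequently,

$$\sup_{s\le ct_N}\big(|y^N_s-\mu_0(h)|+|X^1_s-X^1_0|\big)\to0\quad\text{in probability}. \tag{13}$$

**Part (i), upper bound.** Form $G$ and $g$ from $R_0$. Choose a maximizer $\theta_*\in S$ and a regular value $g'\in(g/2,g)$. For small $\eta$, consider a path satisfying

$$|\dot Z-\nabla G(Z)|\le\eta|Z|^{k-1} \tag{14}$$

that starts in the cone $\{G(Z/|Z|)>g'\}$. It stays in the cone, because $\nabla_SG$ does not vanish on the boundary. It also satisfies $\frac d{dt}|Z|\ge g'|Z|^{k-1}$, so it explodes within time $C|Z_0|^{2-k}$.

Let $\kappa>0$ be small, and set $\rho=(2\lambda\kappa\log N)^{1/k}$ and $s_1=\kappa\rho^{2-k}$. Put $B^i_s=\sqrt{2\lambda}(W^i_s-W^i_{s_1})$, and consider the independent events

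$$\mathcal E_i=\Big\{\sup_{s\le s_1}\big|\sqrt{2\lambda}W^i_s-\tfrac s{s_1}\rho\theta_*\big|\le1,\ \sup_{s_1\le s\le s_1+1}|B^i_s|\le1\Big\}.$$

The Cameron–Martin formula gives $\mathbb P(\mathcal E_i)\ge ce^{-\rho^2/(4\lambda s_1)}=cN^{-1/2}$. So some $\mathcal E_i$ occurs with probability tending to one.

On $\mathcal E_i\cap\{\tau_\varepsilon>s_1\}$, particle $i$ stays in the ball of radius $2\rho$ up to time $s_1$, and $|X^i_{s_1}-\rho\theta_*|\le C\kappa\rho+C$. For small $\kappa$ and large $N$, it is then in the cone and has norm at least $\rho/2$. If $\varepsilon_0$ is small, $Z=X^i-B^i$ satisfies (14) from $s_1$ until $\tau_\varepsilon\wedge(s_1+1)$. Since (1) does not explode, $\tau_\varepsilon\le s_1+C\rho^{2-k}\le Ct_N$.

**Part (ii).** The homogeneous function $\psi=(R_0-\bar R_0)\cdot h$ is nonzero, because $V_{\bar R_0}$ is bounded below and $V_{R_0}$ is not. The support condition on $\mu_0$ gives $\mu_0(|\nabla\psi|^2)>0$. Choose $\phi\in C_c^\infty$ with $\mu_0(\nabla\psi\cdot\nabla\phi)>0$. Itô's formula, (13) and (6) give, at $t=ct_N$,

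$$\mathbb E\mu^N_t(\phi)-\bar\mu_t(\phi)=-t\,\mu_0(\nabla\psi\cdot\nabla\phi)+o(t).$$

This proves the claim for $f(t)=\bar\mu_t(\phi)$. For any other $f$, Theorem 2 keeps the error bounded away from zero.

**Part (iii).** Suppose that the supremum tends to zero along a subsequence. By Theorem 2, $\nabla L(f(t))=\bar R_t\in K$ for almost every $t$. Choose such times $s_N\le ct_N$. By (13), $f(s_N)\to\mu_0(h)$. Since $K$ is closed, $R_0\in K$, a contradiction. $\square$

### D.4 PROOF OF COROLLARY 2

The set $\overline{\nabla L(\mathbb R^n)}$ is a product of closed intervals and contains the domain of $L^*$. Hence $\mathcal Q\equiv0$ and $\tilde L\equiv\inf L$. The statement on the loss follows from Theorem 2 and lower semicontinuity of $\mu\mapsto\mu(r)$.

For the uniform statement, it remains to consider times $s_N\to\infty$. Fix $T$, and repeat Step 1 of Appendix D.2 on $[s_N-T,s_N]$ up to the application of Lemma 1. This is allowed because Lemma 3 is uniform in time. The limiting residual lies in $K\cap\overline{\nabla L(\mathbb R^n)}=\{0\}$.

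Every limit point of $\mu^N_{s_N}$ therefore has the form $\nu P_T$. Here $P$ is the data-free semigroup, and $\mathbb E\nu(|x|^2)\le C$ independently of $T$. By ergodicity of $P$, letting $T\to\infty$ identifies the limit as the measure proportional to $e^{-\lambda_1r/\lambda}$. This is also the limit of $\bar\mu_{s_N}$. Bounded second moments give convergence in expected $W_1$ distance. $\square$
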